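\documentclass[a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Ag}{\mathrm{Ag}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\MC}{\mathsf{MCSR}}
\newcommand{\ab}[1]{\langle #1\rangle}
\newcommand{\co}[1]{\overline{#1}}
\newcommand{\win}{\mathrm{win}}
\newcommand{\least}{\mathrm{least}}
\newcommand{\word}{\mathrm{word}}
\newcommand{\Link}{\mathrm{Link}}
\newcommand{\Path}{\mathrm{Path}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\st}{\mathsf{start}}
\newcommand{\en}{\mathsf{end}}

\title{The decidability boundary of a logic for\\ mutually conditional strategic reasoning over finite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
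\noindent In conditional strategic reasoning, a coalition asks what it can ensure, given that the other agents pursue their goals. The reasoning is mutual when those agents also reason about each other. We study an extension $\MC$ of Coalition Logic in which the opponents of a coalition choose actions that survive a given number of rounds of such reasoning, or all rounds (rationalizability). The width of a formula is the number of goal assignments that it uses without a bound on the rounds. For every fixed number $n\geq2$ of agents, we prove that validity over finite models is decidable up to width two and $\Pi^0_1$-complete from width three on. At width two, it is elementary for $n=2$ and not primitive recursive for $n\geq3$. With propositional goals, the ability fragment of $\MC$ is decidable, while its liability fragment has no complete recursive axiomatization, both over finite and over arbitrary models. Our construction also shows that it is undecidable whether a two-agent social choice function with dichotomous preferences can be implemented in rationalizable actions by a finite deterministic mechanism.
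\end{abstract}

\section{Introduction}

\subsection{Mutually conditional strategic reasoning}

In Coalition Logic \cite{Pauly}, a coalition is able to achieve a goal if it can do so whatever the other agents do. Goranko and Ju \cite{GJ} introduced a logic $\mathsf{ConStR}$ for abilities that are conditional on the other agents acting towards known goals. Li and Ju \cite{LJ} axiomatized the two negation-free fragments of its cooperative part, called the ability fragment and the liability fragment.

The conditioning in $\mathsf{ConStR}$ goes one way. Bob relies on Alice pursuing her goal, but Alice does not rely on Bob pursuing his. A long-term aim stated in \cite{GJ} is a logic for \emph{mutually} conditional reasoning, in which all agents reason about each other's choices recursively. We ask how much of such reasoning a decidable, or at least axiomatizable, logic can contain.

We take the standard game-theoretic account of the recursion, namely rationalizability \cite{Bernheim,Pearce}. In each round, an agent keeps the actions that are best replies to something the others kept in the previous round. A \emph{goal assignment} $\gamma$ gives a goal formula to each agent. For $k\in\mathbb N\cup\{\infty\}$, the logic $\MC$ has the following operator and its dual:
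\begin{itemize}
\item $\ab A^k_\gamma\phi$: \emph{the coalition $A$ can ensure $\phi$, provided that the other agents choose actions surviving $k$ rounds of reasoning about the goals $\gamma$.}
\end{itemize}
For $k=0$, this is the operator of Coalition Logic. The next example, suggested by the card game in \cite{LJ}, shows what $k=\infty$ adds.

\begin{example}\label{ex:cards}
Alice holds the cards $1$, $3$ and a joker, and Bob holds $2$, $4$ and a joker. They each show one card, and each wants to win. A joker always wins, so both players may win. A numbered card wins only against a lower number.

Alice's $1$ never wins, so she will not show it. Bob knows this, so he will not show $2$. Then $3$ goes, and then $4$. Thus Alice can ensure that two jokers are shown if she may rely on four rounds of reasoning, but not if she may rely on only three.

Now replace the numbers by an arbitrary table saying which ordinary card beats which. The cards on a cycle of the table are never discarded. Mutual reasoning leaves only the jokers exactly when the table has no cycle, that is, when \emph{the cards can be numbered} so that cards beat only lower cards.
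\end{example}

So each goal assignment used with $k=\infty$ can put a linear order on the actions. We call the number of such assignments in a formula its \emph{width}.

\paragraph{Some related work}
Li, Lorini and Mittelmann \cite{LLM} axiomatized a PSPACE-complete coalition logic with one round of elimination of dominated strategies. Bulling, Jamroga and Dix \cite{BJD} restricted strategic operators by solution concepts, and van Benthem \cite{vB} analyzed iterated elimination with fixed-point logics. The classical positive results on implementation by iterated elimination \cite{AM,BMT} use mechanisms with lotteries.

The closest technical results concern two-variable first-order logic. Gr\"adel, Otto and Rosen \cite{GOR} used the definability of well-foundedness to prove its fixed-point extension undecidable. With unary predicates and two linear orders, its finite satisfiability problem is in EXPSPACE, by Schwentick and Zeume \cite{SZ}. With three linear orders the problem is undecidable, by Kiero\'nski \cite{Kieronski}. We use \cite{SZ} for two agents at width two. The other bounds at widths two and three need new arguments. A game compares only actions of different agents and has no equality, so the result of \cite{Kieronski} does not apply directly. Also, $n$ agents require $n$ variables, and a natural many-variable extension of two-variable logic is already undecidable with two orders \cite{IK}.

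\subsection{Our work}

Fix the number $n\geq2$ of agents. Our main result, Theorem \ref{thm:main}, classifies validity over finite models by width.

\begin{center}
\begin{tabular}{l|ll}
bound on the width & $n=2$ & $n\geq3$\\ \hline
$0$ or $1$ & elementary & elementary\\
$2$ & elementary & decidable, not primitive recursive\\
$3$ or more & $\Pi^0_1$-complete & $\Pi^0_1$-complete
\end{tabular}
\end{center}

We also show that the two kinds of fragment considered in \cite{LJ} come apart under mutual reasoning. Suppose that goals are propositional. Over finite models, and also over all models, the ability fragment is decidable with no bound on the width (Theorem \ref{thm:dec}), whereas the valid formulas of the liability fragment are not recursively enumerable (Theorem \ref{thm:undec}).

The last proof has a consequence for mechanism design (Theorem \ref{thm:impl}). Suppose we are given finitely many pairs of goals for two agents, where each pair has exactly one outcome that satisfies both agents. No algorithm decides whether there is a finite deterministic game form in which, for every pair, mutual reasoning leads to that outcome.

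Section \ref{sec:prel} defines the logic, and Section \ref{sec:strategy} outlines the proofs. Section \ref{sec:cards} translates between formulas and card games. Section \ref{sec:dec} proves the upper bounds. Section \ref{sec:links} gives two constructions, which Sections \ref{sec:undec} and \ref{sec:npr} use for the lower bounds. Section \ref{sec:concl} lists some open questions.

\section{Preliminaries}\label{sec:prel}

\subsection{Game forms and rationalizable actions}

Fix a set $\Ag$ of $n\geq2$ agents. For $A\subseteq\Ag$, we write $\co A$ for $\Ag\setminus A$, and $-a$ for $\Ag\setminus\{a\}$. For a family of sets $S=(S_a)_{a\in\Ag}$, put $S_A=\prod_{a\in A}S_a$. Inclusions and unions of families are taken componentwise.

\begin{definition}[Game forms and best replies]
A \emph{game form} over a set $O$ of outcomes consists of pairwise disjoint nonempty action sets $X=(X_a)_{a\in\Ag}$ and a map $o:X_\Ag\to O$. It is \emph{finite} if all $X_a$ are finite. A \emph{goal profile} is a family $G=(G_a)_{a\in\Ag}$ of subsets of $O$.

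Let $x\in X_a$ and $\tau\in X_{-a}$. We say that $x$ \emph{wins} against $\tau$ if $o(x,\tau)\in G_a$, and that $\tau$ is \emph{hopeless} if no action of $a$ wins against it. The action $x$ is a \emph{best reply} to $\tau$ if $x$ wins against $\tau$ or $\tau$ is hopeless.
\end{definition}

\begin{definition}[Rationalizable actions]
For $S\subseteq X$, let $\BR(S)_a$ be the set of best replies of $a$ to members of $S_{-a}$. Put $R^0=X$ and $R^{k+1}=\BR(R^k)$. A family $S$ is \emph{self-supporting} if $S\subseteq\BR(S)$. Let $R^\infty$ be the union of all self-supporting families. Its actions, and the profiles made of them, are \emph{rationalizable}.
\end{definition}

We write $R^k(G)$ when $G$ needs to be shown. The following fact holds because $\BR$ is monotone and every $\tau$ has a best reply.

\begin{fact}
We have $R^\infty=\BR(R^\infty)$ and $R^\infty\subseteq R^{k+1}\subseteq R^k$ for all $k\in\mathbb N$. In a finite game form, $R^\infty=R^k$ for all large $k$, and every $R^\infty_a$ is nonempty.
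\end{fact}

\paragraph{Remarks}
\emph{In finite games with goals, probabilistic beliefs give the same operator $\BR$. If an action is optimal against a belief but wins against nothing in its support, then everything in the support is hopeless. So point, independent and correlated rationalizability all give $R^\infty$, and so does iterated elimination of actions strictly dominated by mixed actions \cite{Pearce}.}

\subsection{The logic $\MC$ and its fragments}

\begin{definition}[Claims]
Let $A\subseteq\Ag$, $k\in\mathbb N\cup\{\infty\}$ and $Y\subseteq O$, and let $G$ be a goal profile. A game form satisfies the \emph{claim}
\begin{itemize}
\item $\ab A^k_G Y$ if there is $x_A\in X_A$ such that $o(x_A,x_{\co A})\in Y$ for all $x_{\co A}\in R^k(G)_{\co A}$;
\item $[A]^k_G Y$ if for every $x_A\in X_A$ there is $x_{\co A}\in R^k(G)_{\co A}$ with $o(x_A,x_{\co A})\in Y$.
\end{itemize}
When $k=0$, we omit $k$ and $G$.
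\end{definition}

\begin{definition}[Language and semantics of $\MC$]
Formulas are given by
\[
\phi::=\top\mid\bot\mid p\mid\neg p\mid(\phi\wedge\phi)\mid(\phi\vee\phi)\mid\ab A^k_\gamma\phi\mid[A]^k_\gamma\phi,
\]
where the \emph{goal assignment} $\gamma=(\gamma_a)_{a\in\Ag}$ is a tuple of formulas.

A \emph{(concurrent game) model} consists of a nonempty set of states, a valuation and, for each state, a game form over the set of states. It is \emph{finite} if it has finitely many states and actions. A modal formula is true at a state if the game form of that state satisfies the claim obtained by replacing $\phi$ and each $\gamma_a$ by their truth sets. The other clauses are as usual.
\end{definition}

The negation of a formula is obtained by dualizing it, leaving subscripts unchanged. Modal depth counts the operators inside goals as well.

\begin{definition}[Width and the two fragments]
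The \emph{width} of $\phi$ is the number of distinct goal assignments that occur anywhere in $\phi$ with the superscript $\infty$. An \emph{ability formula} has only propositional goals and no operator $[A]^k_\gamma$. A \emph{liability formula} has only propositional goals and no operator $\ab A^k_\gamma$.
\end{definition}

Negation exchanges the two fragments and preserves width.

A Boolean combination of claims over a finite set $O$ can be \emph{written as a formula}. Take an atom for each outcome, replace sets of outcomes by disjunctions of atoms, and add the conjunct $\ab\emptyset(\text{exactly one of these atoms holds})$. This formula has a (finite) model if and only if some (finite) game form over $O$ satisfies the combination.

\section{Our proof strategy}\label{sec:strategy}

First, we show that formulas of width $m$ correspond, one modal level at a time, to card games with $m$ numbers on each card. When the agents show their cards, the outcome reveals only the types of the cards and, for each of the $m$ numbers, who showed the least one.

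Second, for $m=2$ we draw the cards in the plane and sweep it from right to left. We record a word at each stage. If an earlier word embeds in a later one, the deck can be shortened. Higman's lemma then bounds the size of a smallest deck.

Third, two orders can force two sets of cards to spell the same word. With a third order, we can carry a word from one place to another, and so encode Post's correspondence problem.

Fourth, with two orders and three agents, a word can still be carried, but letters may be lost on the way. This encodes lossy channel systems.

\paragraph{Remarks}
\emph{Sweeping the plane while recording extremal points is an idea of \cite{SZ}. There the records have bounded length, whereas ours do not. Well-quasi-orders and lossy channels were used together for other two-dimensional logics in \cite{GKWZ}.}

\section{Card specifications and their realization}\label{sec:cards}

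\begin{definition}[Decks and views]
An \emph{$m$-deck} is a set of \emph{cards}, partitioned into nonempty \emph{hands} $X_a$ for $a\in\Ag$, together with well-orders $<_1,\dots,<_m$ on the set of all cards. Each card has a \emph{type} from a finite set, and different agents have different types.

An \emph{$A$-tuple} is a member of $X_A$, and a \emph{profile} is an $\Ag$-tuple. The \emph{view} of a nonempty tuple consists of the types of its cards and, for each $i\leq m$, the owner of its $<_i$-least card.
\end{definition}

\begin{definition}[Specifications]
An \emph{$m$-specification} consists of a finite set of types for each agent and finitely many \emph{requirements} $(A,V)$, where $A\subseteq\Ag$ and $V$ is a set of views of profiles. A deck satisfies $(A,V)$ if every $A$-tuple extends to a profile whose view is in $V$.
\end{definition}

\subsection{From specifications to formulas}

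\begin{lemma}[Expressing specifications]\label{lem:express}
From an $m$-specification one can compute, in elementary time, a formula of width at most $m$ that has a finite model if and only if a finite deck satisfies the specification.
\end{lemma}

\begin{proof}
Give each agent one more type, the \emph{joker}. An outcome consists of a type for each agent and, unless all these types are jokers, an \emph{$i$-loser} for each $i\leq m$. The $i$-loser is an agent whose type is not the joker. Thus the outcomes without jokers are the views of profiles. Write the conjunction of the following as a formula:
\begin{enumerate}[label=(\arabic*)]
\item $\ab\emptyset(O\setminus O_s)\vee\ab\emptyset^1_G O_s$, for each agent $a$ and each type $s$ of $a$. Here $O_s$ is the set of outcomes giving $a$ the type $s$, $G_a=O_s$, and $G_b=O$ for $b\neq a$.
\item $\ab\Ag(\text{no type is a joker})$.
\item $\ab\emptyset^\infty_{G^i}(\text{all types are jokers})$, for each $i\leq m$. Here $G^i_a$ is the set of outcomes in which $a$ is not the $i$-loser.
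\item $[A](\text{the outcome is in $V$ or gives a joker to a member of $A$})$, for each requirement $(A,V)$.
\end{enumerate}

Suppose a finite deck satisfies the specification. Add a joker action to each hand. Let the outcome list the types played, and let the $i$-loser be the owner of the $<_i$-least card played. Then (2) and (4) hold. If the type $s$ occurs, then $R^1(G)_a$ is the set of actions of type $s$, so (1) holds. For $G^i$, jokers always win, so nothing is hopeless. If some card were rationalizable, the $<_i$-least such card would win against no rationalizable tuple, a contradiction. So (3) holds.

Conversely, suppose a finite game form satisfies (1)--(4). If an action of $a$ shows the type $s$ in some profile, it belongs to $R^1(G)_a$. All actions of the other agents belong to $R^1(G)$, so by (1) it shows $s$ in every profile. Hence each action has a type. Take the actions that are not jokers as cards. By (2), no hand is empty.

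By (3) and the nonemptiness of $R^\infty$, no card is rationalizable for $G^i$. Let $<_i$ order the cards by the round in which they are eliminated, breaking ties arbitrarily. Consider a profile of cards whose $<_i$-least card $x$ belongs to $a$, and let $x\in R^l_a\setminus R^{l+1}_a$. The other cards are in $R^l$, so $x$ does not win against them. Thus $a$ is the $i$-loser. So the outcome of each profile of cards is its view, and (4) gives the requirements.
\end{proof}

\subsection{From claims to specifications}

The \emph{rank} of a set of claims is the number of goal profiles $G$ occurring in its claims of the form $\ab A^\infty_G Y$. Claims of the form $[A]^\infty_G Y$ are not counted.

\begin{lemma}[Realization]\label{lem:realize}
From a finite set of claims of rank $m$ over a finite set $O$, one can compute, in elementary time, finitely many $m$-specifications with the following property: a finite game form satisfies the claims if and only if a finite deck satisfies one of the specifications.

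Moreover, if $m=0$ and some game form satisfies the claims, then a finite one does.
\end{lemma}

\begin{proof}
We consider game forms expanded by unary predicates on actions and by $m$ linear orders. Call a sentence \emph{simple} if it has the form $\forall x_A\exists x_{\co A}\,\theta$ or $\exists x_A\forall x_{\co A}\,\theta$. Here $\theta$ is a Boolean combination of statements $S(x_a)$, $o(x)\in Y$ and $\least_i(a)$, the last of which says that $x_a$ is the $<_i$-least action in $x$. Write $S(x_B)$ for $\bigwedge_{b\in B}S(x_b)$, and $\win_a$ for $o(x)\in G_a$.

\textbf{Step 1: one round.} The inclusion $S'_a\subseteq\BR(S)_a$ is equivalent to
\[
\exists x_{-a}\forall x_a\,\big(S(x_{-a})\wedge\neg\win_a\big)\ \vee\ \forall x_a\exists x_{-a}\,\big(S'(x_a)\to S(x_{-a})\wedge\win_a\big).
\]
The inclusion $\BR(S)_a\subseteq S'_a$ is equivalent to
\[
\forall x\,S'(x_a)\ \vee\ \Big(\forall x_{-a}\exists x_a\,\big(S(x_{-a})\to\win_a\big)\wedge\forall x\,\big(S(x_{-a})\wedge\win_a\to S'(x_a)\big)\Big).
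\]
So positive Boolean combinations of simple sentences define predicates for $R^k(G)$, for all finite $k$ up to any given bound. They can also say that a predicate is self-supporting.

\textbf{Step 2: an upper bound on $R^\infty$.} In a finite game form, $R^\infty\subseteq T$ holds for every family $T$ for which there are a linear order $<_i$ and predicates $U^a$ satisfying, for all $a$:
\begin{enumerate}[label=(U\arabic*),leftmargin=3.3em]
\item $\forall x\,\big(\least_i(a)\wedge\neg T(x_a)\to\neg\win_a\wedge U^a(x_{-a})\big)$;
\item $\forall x_{-a}\exists x_a\,\big(U^a(x_{-a})\to\win_a\big)$;
\item $\forall x\,\big(\least_i(a)\wedge T(x_a)\to T(x_\Ag)\big)$.
\end{enumerate}
Otherwise, let $y$ be the $<_i$-least rationalizable action outside $T$. It is a best reply to some rationalizable $\tau$. By (U3), the least action of $(y,\tau)$ is outside $T$, so it is $y$. By (U1) and (U2), $y$ does not win against $\tau$ and $\tau$ is not hopeless, a contradiction.

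For $T=R^\infty$, such an order and such predicates exist. Order the actions by their round of elimination, with the rationalizable actions last. This gives (U3). If $R^\infty_a=X_a$, let $U^a$ be empty. Otherwise, let $r$ be least with $R^{r+1}_a\neq X_a$, and put $U^a=R^r$. No member of $R^r_{-a}$ is hopeless, which gives (U2). If $x_a\in R^l_a\setminus R^{l+1}_a$ is least in $x$, then $x_{-a}\in R^l_{-a}\subseteq R^r_{-a}$, which gives (U1).

\textbf{Step 3: the claims.} Translate the claims $\ab A^k_G Y$ and $[A]^k_G Y$ as
\[
\exists x_A\forall x_{\co A}\,\big(S(x_{\co A})\to o(x)\in Y\big)\quad\text{and}\quad\forall x_A\exists x_{\co A}\,\big(S(x_{\co A})\wedge o(x)\in Y\big).
\]
For finite $k$, let $S$ be the predicate for $R^k(G)$. For $k=\infty$, use in the first sentence a predicate $T$ subject to (U1)--(U3), with one order for each $G$, and use in the second a self-supporting predicate. A finite game form satisfies the claims if and only if some expansion of it satisfies all these sentences.

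Distribute conjunctions over disjunctions, and treat each disjunct separately. Using a new predicate $M$ each time, replace $\exists x_A\forall x_{\co A}\,\theta$ by $\exists x\,M(x_A)$ and $\forall x\,(M(x_A)\to\theta)$. What remains is a conjunction of sentences $\forall x_A\exists x_{\co A}\,\theta$.

\textbf{Step 4: removing the outcomes.} Let the type of an action record its owner and the predicates that it satisfies. Each $\theta$ is then a property of a view and an outcome. Call an outcome \emph{permitted} at a view if together they satisfy every $\theta$ that has $A=\Ag$. The specification requires that every profile has a view with a permitted outcome. For each sentence with $A\neq\Ag$, it also requires that every $A$-tuple extends to a profile at whose view some permitted outcome satisfies $\theta$.

A model of the sentences is a deck satisfying this specification. For the converse we use the sum construction of \cite{GvD,LJ}. Let $O=\{c_0,\dots,c_{N-1}\}$. In a finite deck satisfying the specification, replace each card by $N$ copies, indexed by $0,\dots,N-1$ and consecutive in every order. If the indices in a profile sum to $j$ modulo $N$, give the profile the outcome $c_j$ when $c_j$ is permitted at its view, and any permitted outcome otherwise. The sentences with $A=\Ag$ hold. So do the others, because an agent outside $A$ can choose the sum without changing the view.

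Finally, let $m=0$. Then Step 2 is not used, so even an infinite game form satisfying the claims gives a deck satisfying one of the specifications. Views now consist of types only. Keeping one card of each type therefore gives a finite deck satisfying it.
\end{proof}

\section{Decidability of width two and of the ability fragment}\label{sec:dec}

\subsection{A shortening lemma for two orders}

We picture $<_1$ as running from left to right, and $<_2$ as running upwards. The \emph{height} of a nonempty tuple is the position in $<_2$ of its lowest card.

\begin{definition}[Records]
Let $\mathcal D$ be a finite $2$-deck with cards $p_1>_1\dots>_1p_N$. For $1\leq i\leq N$, put $P_i=\{p_1,\dots,p_i\}$.

Consider each nonempty $B\subseteq\Ag$ and each view of a $B$-tuple not contained in $P_i$. Among the $B$-tuples that have this view and are not contained in $P_i$, choose one of least height and one of greatest height. Let $F_i$ be the set of cards outside $P_i$ that occur in the chosen tuples.

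The \emph{record} $w_i$ is the word listing $P_i\cup F_i$ in the order $<_2$. The letter of a card states:
\begin{itemize}
\item its type, the set of types occurring in $P_i$, and whether the card is in $P_i$ or in $F_i$;
\item for a card in $P_i$, whether it is the highest, and whether it is the lowest, card of its type in $P_i$;
\item for a card in $F_i$, its position in $(F_i,<_1)$.
\end{itemize}
\end{definition}

There is a number $K$, computable from the set of types, such that $|F_i|\leq K$. So all records are words over a computable finite alphabet, and $|w_i|\leq i+K$.

\begin{lemma}[Shortening]\label{lem:short}
Suppose $\mathcal D$ satisfies a $2$-specification, $i<j$, and $w_i$ is a subsequence of $w_j$. Then a deck with fewer cards satisfies the specification.
\end{lemma}

\begin{proof}
The embedding of $w_i$ in $w_j$ gives an injection $e:P_i\cup F_i\to P_j\cup F_j$. It preserves types and $<_2$, maps $P_i$ into $P_j$ and $F_i$ into $F_j$, and preserves $<_1$ on $F_i$. The same types occur in $P_i$ and in $P_j$. Hence the highest and the lowest card of each type in $P_j$ belong to $e(P_i)$.

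Let $\mathcal D'$ consist of $e(P_i)$ and the cards outside $P_j$, with types and $<_2$ inherited from $\mathcal D$. Define its horizontal order as follows. The cards outside $P_j$ keep their order and lie to the left of $e(P_i)$. On $e(P_i)$, use the order carried over from $P_i$ by $e$. The deck $\mathcal D'$ has $N-j+i<N$ cards. The same types occur in it as in $\mathcal D$, so no hand is empty. By construction:
\begin{enumerate}[label=(\roman*)]
\item a profile of $\mathcal D'$ containing a card outside $P_j$ has the same view in $\mathcal D$ and in $\mathcal D'$;
\item a profile $x$ contained in $P_i\cup F_i$ has the same view in $\mathcal D$ as $e(x)$ has in $\mathcal D'$.
\end{enumerate}
Let $(A,V)$ be a requirement, and let $u$ be an $A$-tuple of $\mathcal D'$.

\textbf{Case 1: $u$ contains a card outside $P_j$.} In $\mathcal D$, extend $u$ to a profile $(u,v)$ with view in $V$. Replace each card of $v$ that lies in $P_j$ by a card of the same type in $P_j$. Take the lowest such card if the replaced card is the lowest in $(u,v)$, and the highest such card otherwise.

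The leftmost card of the profile is outside $P_j$, so it stays leftmost. The lowest card can only move down, and the other cards can only move up. Hence the view is unchanged. The new profile lies in $\mathcal D'$ and extends $u$, and (i) applies.

\textbf{Case 2: $u=e(u_0)$ for a tuple $u_0$ contained in $P_i$.} This includes $A=\emptyset$. In $\mathcal D$, extend $u_0$ to a profile $(u_0,v)$ with view in $V$. If $v$ is contained in $P_i$, then (ii) applies.

Otherwise, replace $v$ by one of the two tuples with the same view that were chosen in defining $F_i$. Take the one of least height if the lowest card of $(u_0,v)$ is in $v$, and the one of greatest height otherwise. The owner of the lowest card is unchanged. Both before and after the replacement, the leftmost card of the profile is the leftmost card of its $\co A$-part, so its owner is unchanged too. The new profile has the same view and is contained in $P_i\cup F_i$, and (ii) applies.
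\end{proof}

\begin{lemma}[Finite decks]\label{lem:decks}
For $m\leq2$, it is decidable whether a finite deck satisfies a given $m$-specification. If $m\leq1$ or $n=2$, this can be decided in elementary time.
\end{lemma}

\begin{proof}
For decidability we may assume $m=2$. Call a sequence of words \emph{bad} if no word in it is a subsequence of a later one. Consider the tree of finite bad sequences $w_1,w_2,\dots$ over the alphabet of records with $|w_i|\leq i+K$. It is finitely branching. By Higman's lemma \cite{Higman}, there is no infinite bad sequence over a finite alphabet. So the tree is finite, and its height can be computed by exhaustive search. By Lemma \ref{lem:short}, the records of a smallest deck satisfying the specification form a bad sequence. It thus suffices to inspect the decks whose size is at most that height.

For $m\leq1$, a specification is a first-order sentence about finite words, of quantifier depth $n$. As $n$ is fixed, the usual translation into automata is elementary. For $m=n=2$, it is a two-variable sentence with unary predicates and two linear orders. Finite satisfiability of such sentences is in EXPSPACE \cite{SZ}.
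\end{proof}

\subsection{Decidability by induction}

A \emph{standard conjunction} is a formula $\delta\wedge\bigwedge_jM_j\psi_j$, where $\delta$ is a conjunction of literals and each $M_j$ is a modal operator. Let $\Theta$ consist of the formulas $\psi_j$, the goals of the operators $M_j$, and the negations of these goals. A \emph{colour} is a subset of $\Theta$ that contains each goal or its negation and has a finite model. The \emph{claims of the conjunction} are claims over the set of colours. They are obtained from the formulas $M_j\psi_j$ by replacing each goal or argument $\chi$ by the set of colours containing $\chi$.

\begin{lemma}[Reduction]\label{lem:reduce}
A standard conjunction has a finite model if and only if $\delta$ is satisfiable and a finite game form satisfies its claims. The same holds with ``finite'' deleted here and in the definition of colours.
\end{lemma}

\begin{proof}
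Given a state satisfying the conjunction, colour each profile by the members of $\Theta$ true at its outcome. The resulting game form satisfies the claims.

Conversely, take disjoint pointed models of the colours. As in \cite{LJ}, add a new state satisfying $\delta$, and give it the game form, with each profile leading to the model of its colour. A goal is true at the outcome exactly when it belongs to the colour. The formula $\psi_j$ is true there whenever it belongs to the colour. So the new state satisfies the conjunction.
\end{proof}

\begin{theorem}[Decidability]\label{thm:dec}
~
\begin{enumerate}[label=(\alph*)]
\item Validity over finite models is decidable for formulas of width at most two. It is decidable in elementary time for width at most one, and for width at most two when $n=2$.
\item An ability formula is valid over finite models if and only if it is valid over all models, and this is decidable in elementary time.
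\end{enumerate}
\end{theorem}

\begin{proof}
We decide whether the negation $\phi$ of the given formula has a finite model, by recursion on modal depth. Depth zero is propositional. Otherwise, write $\phi$ as a disjunction of standard conjunctions. For each of them, determine the colours recursively, and apply Lemmas \ref{lem:reduce}, \ref{lem:realize} and \ref{lem:decks}.

The recursive calls concern conjunctions of subformulas of $\phi$ and their negations. These have smaller depth and no greater width, and there are at most exponentially many of them. The rank of the claims never exceeds the width of $\phi$. This proves (a).

In (b), $\phi$ is a liability formula. Its goals are propositional, so all recursive calls concern liability formulas, and every rank is zero. The procedure is therefore elementary. By induction on depth, using both versions of Lemma \ref{lem:reduce} and the last part of Lemma \ref{lem:realize}, every satisfiable liability formula has a finite model.
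\end{proof}

\section{Links and paths}\label{sec:links}

Decks in this section may be infinite. It is convenient to describe them by \emph{conditions} of the following form, where $A\subseteq C\subseteq\Ag$ and $C\neq\emptyset$: every $A$-tuple with given types extends to a $C$-tuple whose view lies in a given set.

\begin{fact}\label{fact:cond}
A finite set of conditions can be turned, in elementary time, into a specification with the same number of orders, which is satisfied by a finite deck if and only if the conditions are.
\end{fact}

\begin{proof}
Require that each $A$-tuple with the given types extends to a profile whose least cards all belong to agents in $C$ and whose $C$-part has one of the given views. This implies the condition. Conversely, take a deck satisfying the conditions, and add to each hand one card of a new type, greater than all old cards in every order. The new deck satisfies the requirements.
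\end{proof}

Below, each set of cards that we introduce gets its own types, and the type of a card determines its \emph{label}. Let $S$ be a set of labelled cards. A \emph{block} of $(S,<_i)$ is a maximal convex subset with constant label. We write $\word(S,<_i)$ for the sequence of the labels of the blocks, which may be transfinite.

Fix two agents $a$ and $b$. Cards $x\in X_a$ and $y\in X_b$ \emph{$(i,j)$-cross} if $x<_iy$ and $y<_jx$.

\begin{definition}[Links]
For labelled sets $P\subseteq X_a$ and $Q\subseteq X_b$, the conditions $\Link_{ij}(P,Q)$ are:
\begin{enumerate}[label=(L\arabic*),leftmargin=3.3em]
\item if $x\in P$ and $y\in Q$ have different labels, then $x<_iy$ if and only if $x<_jy$;
\item each card of $P$ $(i,j)$-crosses a card of $Q$, and each card of $Q$ $(i,j)$-crosses a card of $P$.
\end{enumerate}
\end{definition}

\begin{lemma}[Links]\label{lem:link}
Assume $\Link_{ij}(P,Q)$. Then $P\cup Q$ has the same blocks, in the same order, under $<_i$ and $<_j$. Every block meets both $P$ and $Q$. Consequently,
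\[
\word(P,<_i)=\word(P,<_j)=\word(Q,<_i)=\word(Q,<_j).
\]
\end{lemma}

\begin{proof}
By (L1), crossing cards have the same label. We first show that the orders agree on any two cards with different labels. For a card of $P$ and a card of $Q$, this is (L1). For $x<_ix'$ in $P$, let $y'$ cross $x'$. Then $x<_iy'$, so $x<_jy'<_jx'$. For $y<_iy'$ in $Q$, let $x$ cross $y$. Then $x<_iy'$, so $y<_jx<_jy'$.

Two cards with the same label lie in different blocks exactly when a card with another label lies between them. So the blocks and their order do not depend on which of the two orders is used. The orders disagree on crossing cards, which must therefore lie in one block. By (L2), every block meets $P$ and $Q$. Hence the blocks of $P$ and of $Q$ are the traces of the blocks of $P\cup Q$.
\end{proof}

A \emph{control graph} is a finite directed graph with no loops and no cycles of length two. It has distinct vertices $\st$ and $\en$, with no edge into $\st$ and no edge out of $\en$. A \emph{path} is a finite walk from $\st$ to $\en$, possibly with repeated vertices.

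\begin{definition}[Path conditions]
Let $H$ be a control graph. Take sets $W\subseteq X_a$ and $W'\subseteq X_b$ labelled by vertices, and a set $W''\subseteq X_b$ labelled by edges. With ``cross'' meaning $(1,2)$-cross, the conditions $\Path(H)$ are:
\begin{enumerate}[label=(P\arabic*),leftmargin=3.3em]
\item $\Link_{12}(W,W')$, and some card of $W$ has the label $\en$.
\item Let $x\in W$ and $y\in W'$ have different labels. If $x$ has the label $\st$, then $x<_1y$. If $x$ has the label $\en$, then $y<_1x$.
\item Each card of $W$ with a label $v\neq\st$ crosses a card of $W''$ labelled by an edge into $v$.
\item If $y\in W''$ has the label $(u,v)$, then the set of labels of the cards of $W$ crossing $y$ is $\{u,v\}$.
\end{enumerate}
\end{definition}

\begin{lemma}[Paths]\label{lem:path}
If a deck satisfies $\Path(H)$, then $\word(W,<_1)$ is a path in $H$. In particular, it is finite.
\end{lemma}

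\begin{proof}
We consider the blocks of $W$. By Lemma \ref{lem:link}, (P1) and (P2), the cards labelled $\en$ form the last block. The cards labelled $\st$, if there are any, form the first block.

Let $\beta$ be a block with a label $v\neq\st$, and let $x\in\beta$. By (P3) and (P4), some $y\in W''$ with a label $(u,v)$ crosses both $x$ and a card $x'$ labelled $u$. Let $\beta'$ be the block of $x'$. A card in a block strictly between $\beta$ and $\beta'$ lies between $x$ and $x'$ in both orders, so it also crosses $y$. Hence all blocks from $\beta$ to $\beta'$ have the label $u$ or $v$. If $\beta$ has an adjacent block in the direction of $\beta'$, then that block has the label $u$.

It follows that no four consecutive blocks have labels $s,t,s,t$. Indeed, the two middle blocks would show that both $(s,t)$ and $(t,s)$ are edges. The interval from $\beta$ to $\beta'$ is well-ordered and has only two labels, so it contains at most three blocks. Therefore every block with a label $v\neq\st$ is adjacent to a block whose label has an edge into $v$.

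Start at the last block and repeatedly move to such an adjacent block. The first move is to the left. No move reverses the previous one, since $H$ has no cycle of length two. So all moves are to the left. By well-foundedness, we stop after finitely many moves at a block labelled $\st$, which is the first block.
\end{proof}

We present finite decks by coordinates: $<_i$ compares the $i$-th coordinates, and ties are broken arbitrarily. No tie will matter.

\begin{example}[The deck of a path]\label{ex:path}
Let $v_0,\dots,v_l$ be a path. For $0\leq t\leq l$, put cards labelled $v_t$ into $W$ at $(t,t)$ and into $W'$ at $(t+\frac12,t-\frac12)$. For $1\leq t\leq l$, put a card labelled $(v_{t-1},v_t)$ into $W''$ at $(t+\frac12,t-\frac32)$. The card of $W'$ with index $t$ is ordered differently by $<_1$ and $<_2$ only against the card of $W$ with index $t$, which it crosses. The card of $W''$ with index $t$ crosses exactly the cards of $W$ with indices $t-1$ and $t$. So $\Path(H)$ holds.
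\end{example}

\section{Non-axiomatizability of the liability fragment}\label{sec:undec}

In the first two subsections, $\Ag=\{a,b\}$.

\subsection{Post's problem with three orders}

An instance of Post's correspondence problem is a finite list of pairs $(u_l,v_l)$ of nonempty words. It is \emph{solvable} if $u_{l_1}\cdots u_{l_r}=v_{l_1}\cdots v_{l_r}$ for some nonempty sequence of indices. Solvability is $\Sigma^0_1$-complete \cite{Post}. Fix an instance. By inserting a new letter after every letter, we may assume that no concatenation of its words has two equal adjacent letters.

Build a control graph $H$ with a chain of $|u_l|+|v_l|\geq4$ vertices for each $l$. The first $|u_l|$ vertices are \emph{upper} and carry the letters of $u_l$. The others are \emph{lower} and carry the letters of $v_l$. Add edges from $\st$ and from the last vertex of each chain to the first vertex of every chain. Add also an edge from the last vertex of each chain to $\en$. The instance is solvable if and only if, on some path, the upper and the lower vertices spell the same word.

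Let $P$ and $P'$ be the sets of cards of $W$ with upper and lower vertices, respectively, now labelled by their letters. Take new sets $Z\subseteq X_a$ and $Q,Q'\subseteq X_b$ labelled by letters. Let $\Sigma$ consist of
\[
\Path(H),\quad\Link_{12}(P,Q),\quad\Link_{32}(Z,Q),\quad\Link_{13}(Z,Q'),\quad\Link_{12}(P',Q').
\]

\begin{lemma}[Three orders]\label{lem:pcp}
If some $3$-deck satisfies $\Sigma$, then the instance is solvable. If the instance is solvable, then a finite $3$-deck satisfies $\Sigma$.
\end{lemma}

\begin{proof}
Suppose a deck satisfies $\Sigma$. By Lemma \ref{lem:path}, $\word(W,<_1)$ is a path. Its upper and lower words have no equal adjacent letters, so they are $\word(P,<_1)$ and $\word(P',<_1)$. By Lemma \ref{lem:link},
\[
\word(P,<_1)=\word(Q,<_2)=\word(Z,<_3)=\word(Q',<_1)=\word(P',<_1).
\]

Conversely, take a path whose two words are both $d_1\cdots d_r$. Let $d_k$ occur at position $t_k$ as an upper letter, and at position $t'_k$ as a lower letter. Take the deck of Example \ref{ex:path}, with all third coordinates $0$. For each $k$, add three cards labelled $d_k$:
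\[
(t_k+\tfrac12,\,t_k-\tfrac12,\,k+\tfrac12)\in Q,\qquad(t'_k,\,t_k,\,k)\in Z,\qquad(t'_k+\tfrac12,\,t'_k-\tfrac12,\,k-\tfrac12)\in Q'.
\]
In each of the four links, cards with the same index $k$ cross. Cards with different indices are ordered by index in both orders of the link. So $\Sigma$ holds.
\end{proof}

\subsection{From conditions to pairs of goals}

Lemma \ref{lem:express} now gives undecidability over finite models. For the stronger results, we express $\Sigma$ by statements of a single kind. Say that a game form \emph{respects} a goal pair $(G_a,G_b)$ if every rationalizable profile has its outcome in $G_a\cap G_b$.

Call the types of $\Sigma$ \emph{ordinary}, and give each agent its own four \emph{special} types $0,1,2,3$. Let $O$ consist of the views allowed by the universal conditions of $\Sigma$, together with all pairs $(s,t)$ of a type of $a$ and a type of $b$ of which at least one is special. Every outcome has an $a$-type and a $b$-type. Let $O^a_s$ be the set of outcomes with $a$-type $s$, and define $O^b_t$ similarly.

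For special types $i,j$ and sets $E_a,E_b\subseteq O\setminus(O^a_i\cup O^b_j)$, put
\[
\Gamma(i,j,E_a,E_b)=(E_a\cup O^a_i,\ E_b\cup O^b_j).
\]
Its \emph{type graph} has an edge from the $a$-type to the $b$-type of each outcome in $E_a$, and from the $b$-type to the $a$-type of each outcome in $E_b$. In a game form over $O$, we draw an \emph{arrow} $x\to y$ if $o(x,y)\in E_a$, and an arrow $y\to x$ if $o(x,y)\in E_b$.

\begin{definition}[The list of goal pairs]
The finite list $\mathcal G$ consists of the following pairs.
\begin{enumerate}[label=(G\arabic*),leftmargin=3.3em]
\item For each special $j$, the pair $\big((O\setminus O^b_j)\cup\{(0,j)\},\ O^b_j\big)$. Likewise with the agents exchanged.
\item All pairs $\Gamma(i,j,E_a,E_b)$ with $|E_a|,|E_b|\leq2$ whose type graph is acyclic.
\item For each condition of $\Sigma$ saying that every card of $b$ of type $t$ has a partner with view in $V$, the pair
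\[
\big((V\cap O^b_t)\cup(O^a_0\setminus\{(0,t)\}),\ O^b_0\cup\{(1,t)\}\big).
\]
Likewise with the agents exchanged. The condition in (P1) that a certain type $s$ of $a$ occurs is treated as the case $t=1$, $V=\{(s,1)\}$.
\item For $h=1,2,3$, the pair $\Gamma(0,0,E_a,E_b)$, where $E_a$ consists of the views in $O$ in which $b$ has the $<_h$-least card, and $E_b$ of those in which $a$ has it.
\end{enumerate}
\end{definition}

The two goals of each pair have exactly one common outcome. It is $(0,j)$ for the displayed pair in (G1), $(i,j)$ in (G2), and $(0,0)$ in (G3) and (G4).

A game form \emph{has constants} if, for each special $i$, there are actions $x_i\in X_a$ and $y_i\in X_b$ such that all outcomes of $x_i$ have $a$-type $i$ and all outcomes of $y_i$ have $b$-type $i$.

\begin{lemma}[From decks to game forms]\label{lem:forward}
If a finite deck satisfies $\Sigma$, then some finite game form over $O$ has constants and respects all pairs in $\mathcal G$. Moreover, for the pairs in (G2) and (G3), all profiles in $R^5$ have the common outcome.
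\end{lemma}

\begin{proof}
Add actions $x_i$ and $y_i$ of each special type $i$ to the hands. The outcome of two cards is their view, and the outcome of any other profile is its pair of types.

For the displayed pair in (G1), we have $R^1_b=\{y_j\}$, and then $R^2_a=\{x_0\}$.

For a pair $\Gamma(i,j,E_a,E_b)$, the actions $x_i$ and $y_j$ always win, so nothing is hopeless. Any other action wins only along an arrow, and no arrow ends in $x_i$ or $y_j$. By induction, any other action in $R^k$ begins a walk of $k$ arrows. In (G2), such a walk projects to an acyclic graph with at most four edges, so $k\leq4$. In (G4), the walk descends in $<_h$, so $k$ is less than the number of cards.

For the displayed pair in (G3), nothing is hopeless, since the deck satisfies the condition. The action $x_1$ never wins, so $x_1\notin R^1_a$. Hence $R^2_b=\{y_0\}$, and then $R^3_a=\{x_0\}$.
\end{proof}

\begin{lemma}[From game forms to decks]\label{lem:back}
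Suppose a game form over $O$, finite or not, has constants and respects the pairs in (G2), (G3) and (G4). Then some deck satisfies $\Sigma$.
\end{lemma}

\begin{proof}
For the pairs in (G2) and (G4), there is no infinite walk along arrows. The actions of such a walk would form a self-supporting family. Its first two actions would then be a rationalizable profile whose outcome is in $E_a\cup E_b$, and so is not the common one.

\textbf{Step 1: each action has a type.} Take $x\in X_a$, $y\in X_b$ and special types $i,k$. Put
\[
E_a=\{o(x,y),\,o(x_i,y_k)\},\qquad E_b=\{o(x_i,y),\,o(x,y_k)\}.
\]
There is a cycle of arrows $x\to y\to x_i\to y_k\to x$. Let $s$ and $t$ be the types of $o(x,y)$, let $s'$ be the $a$-type of $o(x,y_k)$, and let $t'$ be the $b$-type of $o(x_i,y)$. At most three types of each agent occur in $E_a\cup E_b$, so each agent has an unused special type. The pair $\Gamma$ formed with these unused types cannot belong to (G2). Hence the graph with edges
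\[
s\to t,\qquad t'\to i,\qquad i\to k,\qquad k\to s'
\]
has a cycle.

First take $y=y_j$ with $j\neq k$, and choose $i\notin\{s,s'\}$. The graph is $s\to j\to i\to k\to s'$, so $s=s'$. Thus $x$ shows the same $a$-type against all constants. Call it the type of $x$. The type of an action of $b$ is defined symmetrically.

Now take any $y$. Then $s'$ and $t'$ are the types of $x$ and $y$, whatever $i$ and $k$ are. Choose $i\notin\{s,s'\}$ and $k\notin\{t,t'\}$. If $s\neq s'$, then no edge enters $s$, no edge leaves $s'$, and $t'\to i\to k$ is not a cycle. This is a contradiction, so $s=s'$. Symmetrically, $t=t'$. So every outcome shows the types of the two actions played.

\textbf{Step 2: the orders.} Take the actions of ordinary type as cards. For each $h$, the arrows of the $h$-th pair in (G4) admit no infinite walk. Hence there is a well-order $<_h$ on the cards in which all these arrows descend. The outcome of two cards is now their view. By the choice of $O$, the universal conditions of $\Sigma$ hold.

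\textbf{Step 3: the partners.} Consider the displayed pair in (G3), and suppose that $y$ has type $t$ but $o(x,y)\notin V$ for all $x$. Then $y$ is hopeless, so $x_1$ is a best reply to $y$. Also, $y$ wins against $x_1$. So $(x_1,y)$ is rationalizable, although its outcome is $(1,t)\neq(0,0)$. This contradiction and its mirror image give the remaining conditions of $\Sigma$. By (P1), both hands are nonempty.
\end{proof}

\subsection{The undecidability theorems}

\begin{theorem}[Non-axiomatizability]\label{thm:undec}
Let $n\geq2$, and let $\mathcal K$ be any class of models containing all finite models. The set of liability formulas of modal depth one and width at most three that are valid over $\mathcal K$ is $\Pi^0_1$-hard. Hence neither the liability fragment nor $\MC$ has a sound and complete recursive axiomatization over $\mathcal K$.
\end{theorem}

\begin{proof}
Extend each pair $G\in\mathcal G$ to a goal profile by giving every other agent the goal $O$. Write the conjunction of the following claims as a formula $\theta$:
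\begin{itemize}
\item $\ab{\{a\}}O^a_i$ and $\ab{\{b\}}O^b_i$, for each special $i$;
\item $\ab\emptyset^5_G(G_a\cap G_b)$, for each $G$ in (G2) and (G3);
\item $\ab\emptyset^\infty_G(G_a\cap G_b)$, for the three pairs $G$ in (G4).
\end{itemize}
Then $\neg\theta$ is a liability formula of depth one and width at most three.

If the instance is solvable, then $\theta$ has a finite model, by Lemmas \ref{lem:pcp} and \ref{lem:forward}. In it, every other agent has a single action.

Conversely, take any game form satisfying the claims, and fix one action for each agent other than $a$ and $b$. The resulting two-agent game form has constants. A nonempty self-supporting family in it, together with the fixed actions, is self-supporting in the whole game form. Since $R^\infty\subseteq R^5$, the two-agent game form respects the pairs in (G2)--(G4). By Lemmas \ref{lem:back} and \ref{lem:pcp}, the instance is solvable.

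So $\neg\theta$ is valid over $\mathcal K$ exactly when the instance is unsolvable.
\end{proof}

\begin{theorem}[Rationalizable implementation]\label{thm:impl}
The following problem is undecidable. Given a finite set $O$ and finitely many pairs $(G_a,G_b)$ of subsets of $O$ with $|G_a\cap G_b|=1$, decide whether some finite two-agent game form over $O$ respects all the pairs.

It remains undecidable if infinite game forms are allowed, provided that each pair is required to have a rationalizable profile.
\end{theorem}

\begin{proof}
Use the list $\mathcal G$. If the instance is solvable, Lemmas \ref{lem:pcp} and \ref{lem:forward} give a finite game form that respects it.

Conversely, suppose a game form respects all pairs in $\mathcal G$ and has a rationalizable profile for each. For the displayed pair in (G1), take $y\in R^\infty_b$. If some $o(x,y)$ were outside $O^b_j$, then $x$ would win against $y$. So $(x,y)$ would be rationalizable with its outcome outside $G_b$, a contradiction. Thus $y$ can serve as $y_j$. By symmetry, the game form has constants. By Lemmas \ref{lem:back} and \ref{lem:pcp}, the instance is solvable.
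\end{proof}

In the terms of mechanism design, a pair of goals is a profile of dichotomous preferences. The social choice function selects the only outcome approved by both agents, and a game form is a deterministic mechanism.

\section{A lower bound for width two with three agents}\label{sec:npr}

Let $a,b,c$ be distinct agents. The third agent lets us constrain the least card, in one order, among the cards that exceed a given card in the other order.

\begin{definition}[Projections]
Let $\{i,j\}=\{1,2\}$. Let $P$ and $Q$ be labelled sets, one in $X_a$ and the other in $X_b$, and suppose some pairs of labels are declared to \emph{fit}. Take a new set $Z\subseteq X_c$. The conditions $\Proj_{ij}(P,Q)$ are:
\begin{enumerate}[label=(J\arabic*),leftmargin=3.3em]
\item if $p\in P$ and $q\in Q$ do not fit and $p<_iq$, then there is $z\in Z$ such that, in $(p,q,z)$, the card $p$ is $<_i$-least and the card $z$ is $<_j$-least;
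\item for each $z\in Z$ there is $q\in Q$ with $z<_iq$ and $q<_jz$.
\end{enumerate}
\end{definition}

To put (J1) in the form of a condition, we ask that each non-fitting pair $(p,q)$ extends by a card of $c$ to a triple in which either $q$ is $<_i$-least or the conclusion of (J1) holds. This implies (J1). The converse holds if $c$ has a card greater than all cards of $a$ and $b$ in both orders.

\begin{lemma}[Projections]\label{lem:proj}
Assume $\Proj_{ij}(P,Q)$, and let $p\in P$. If $q$ is the $<_j$-least card of $\{q'\in Q\mid p<_iq'\}$, then $p$ and $q$ fit.
\end{lemma}

\begin{proof}
Otherwise, (J1) gives $z$ with $p<_iz$ and $z<_jq$. Then (J2) gives $q'\in Q$ with $p<_iz<_iq'$ and $q'<_jz<_jq$, contradicting the choice of $q$.
\end{proof}

A \emph{lossy channel system} is a finite automaton with one FIFO channel, initially empty. Each transition writes or reads one letter, and letters may be lost from the channel at any time. The problem whether a given control state, distinct from the initial one, is reachable is not primitive recursive \cite{Schnoebelen}; see also \cite{Schmitz} for the formulation with one channel.

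\begin{lemma}[Lossy channels]\label{lem:lcs}
Let $n\geq3$. From a lossy channel system and a target state one can compute, in elementary time, a $2$-specification that is satisfied by a finite deck if and only if the target is reachable.
\end{lemma}

\begin{proof}
Build a control graph $H$ with a chain of three vertices for each transition. The first vertex performs the operation of the transition. The second performs the same operation on a new letter $\#$, and the third does nothing. Connect the chains of transitions that can follow each other. Connect $\st$ to the chains leaving the initial state, and the chains entering the target to $\en$.

A \emph{matching} of a path is a strictly increasing map that sends each reading position to an earlier position writing the same letter. The target is reachable if and only if some path has a matching: the unmatched letters are lost, and each $\#$ can be matched along with the letter before it. On every path, successive reading positions read different letters.

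Take the conditions $\Path(H)$. Let $P\subseteq W$ consist of the cards with reading vertices, and let $Q\subseteq X_b$ be a new set labelled by letters. Add:
\begin{enumerate}[label=(\arabic*)]
\item each card of $P$ $(1,2)$-crosses a card of $Q$;
\item $\Proj_{12}(P,Q)$, where $x$ and $y$ fit if $x$ reads the label of $y$;
\item $\Proj_{21}(Q,W)$, where $y$ and $x$ fit if $x$ writes the label of $y$.
\end{enumerate}
By Fact \ref{fact:cond}, it suffices to consider decks satisfying these conditions.

Suppose a finite deck satisfies them. By Lemma \ref{lem:path}, the blocks of $W$ are the positions of a path. For $x\in P$, let $\pi(x)$ be the lowest card of $Q$ to the right of $x$. By (1), it exists and is lower than $x$. Let $f(x)$ be the leftmost card of $W$ higher than $\pi(x)$. Then $f(x)\leq_1x$. By Lemma \ref{lem:proj}, $f(x)$ writes the letter that $x$ reads, so it lies in an earlier block. If $x\leq_1x'$, then $\pi(x)\leq_2\pi(x')$, and so $f(x)\leq_1f(x')$. Choosing one card in each reading block, we obtain a weakly increasing map from reading positions to earlier writing positions with the same letter. It is strictly increasing, because successive reading positions read different letters. So it is a matching.

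Conversely, take a path with a matching, and take its deck from Example \ref{ex:path}. For each reading position $r$, matched to the position $w<r$, add three cards:
\begin{itemize}
\item $y_r=(r+\frac12,w-\frac12)$ in $Q$, labelled by the letter read;
\item $z_r=(r+\frac14,w-\frac14)$ in the set $Z$ of (2);
\item $z'_r=(w+\frac14,w-\frac14)$ in the set $Z$ of (3).
\end{itemize}
Give each agent other than $a$ and $b$ a further card of a new type, greater than all these cards in both orders.

The card $(r,r)$ crosses $y_r$, so (1) holds. Condition (J2) is witnessed by $y_r$ for $z_r$, and by $(w,w)$ for $z'_r$. A card of $Q$ that lies to the right of $(r,r)$ and does not fit it is $y_{r'}$ for some $r'>r$. Its second coordinate is at least $w+\frac12$, so $z_r$ witnesses (J1) in (2). A card of $W$ that is higher than $y_r$ and does not fit it is $(t,t)$ for some $t>w$. So $z'_r$ witnesses (J1) in (3).
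\end{proof}

\begin{theorem}[Classification]\label{thm:main}
Fix $n\geq2$ and $m\geq0$. The set of $\MC$-formulas of width at most $m$ that are valid over finite models is:
\begin{enumerate}[label=(\alph*)]
\item decidable in elementary time, if $m\leq1$ or $m=n=2$;
\item decidable but not primitive recursive, if $m=2$ and $n\geq3$;
\item $\Pi^0_1$-complete, if $m\geq3$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{thm:dec} gives (a) and the decidability in (b). Lemmas \ref{lem:lcs} and \ref{lem:express} reduce lossy channel reachability, in elementary time, to finite satisfiability at width at most two. This completes (b). In (c), hardness is Theorem \ref{thm:undec}. The set is in $\Pi^0_1$ because truth in a given finite model is decidable.
\end{proof}

\section{Concluding remarks}\label{sec:concl}

Over finite games, Coalition Logic stays decidable when we add mutual reasoning of any finite depth about any number of goal assignments, together with unbounded mutual reasoning about two of them. A third unbounded assignment rules out any complete recursive axiomatization, even for two agents. This negative result passes to every extension of $\MC$, including its combination with the operators of $\mathsf{ConStR}$.

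Three questions are not settled here. Our upper bounds for widths one and two concern finite models, and we do not determine what happens at these widths when action sets may be infinite. We do not know whether width two remains decidable after the operators of $\mathsf{ConStR}$ are added. Finally, Theorem \ref{thm:impl} concerns deterministic mechanisms, and its proof does not cover finite mechanisms with lotteries.

\end{document}
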